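# Proximal policy learning without treatment bridges: a latent-overlap modulus and matching regret bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how proxy noise and limited overlap jointly restrict sequential policy learning when logged actions depend on a hidden state. The learner is given a *proxy model*, which is a set of pairs of laws from which the two proxies may be drawn. It is also given a finite policy class and bounded outcome-bridge classes that are closed under one-step backups up to a known error $\varepsilon$. The logging rule is unknown and may change adaptively between trajectories. Overlap is measured on the latent state by a concave function $\psi_t$. For every proxy model we define a modulus $\omega$ and construct a learner with regret $O(\sum_t\gamma^{t-1}\omega_{\psi_t}(\sqrt{v/n},\varepsilon))$, where $v\gtrsim\log(nT)$ bounds the stagewise log-size of the classes. The learner does not know $\psi_t$ and needs no treatment bridge, propensity model or completeness condition. We prove a matching lower bound, in the worst case over classes, whenever the outcome-side proxy laws share a common component and $\psi_t(x)\ge\min\{1,4x\}$. The constants are independent of the horizon as long as the discounted tail sums of the moduli are at most one. We evaluate the modulus for finite latent states, repeated measurements and additive Gamma noise on the circle. In the last family, ill-posedness and limited overlap do not compound: the regret exponent is the smaller of their two exponents. All guarantees are statistical, and computational efficiency is not claimed.

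**Keywords:** proximal causal learning; sequential policy learning; limited overlap; modulus of continuity; minimax regret

**Mathematics Subject Classification:** 62C20, 62D20, 68T05

**Notation.** There are $n\ge2$ trajectories of $T$ stages, and $\gamma\in(0,1]$ discounts rewards. At stage $t$ the observed state is $H_t$, the latent state $U_t$, the action $A_t$ and the reward $Y_t$. The proxies are $Z_t$ (action side) and $W_t$ (outcome side), and $X_t=(H_t,A_t)$. For a measure $d$, we write $d(f)$ for the integral of $f$ and $|d|$ for the total mass. $P_n$ averages over trajectories. All spaces are standard Borel and all functions are measurable.

## 1. Introduction

Two noisy measurements of a hidden confounder can identify a causal effect [2], and the same holds for the value of a sequential policy [3, 4]. In practice the logger rarely takes some actions in some hidden states. Those states cannot be trimmed or reweighted directly, because they are seen only through the proxies. The basic question is how much regret this forces.

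Bai, Fang and Chen [1] formulated this problem and analyzed a learner that caps cumulative products of treatment bridges. When the products have tails of order $u^{-(1+\alpha)}$, they obtain the regret exponent $\min\{\alpha/(1+\alpha),1/2\}$, conditional on bridge-estimation rates and a cap-calibration inequality. Their lower bound takes the latent state to be degenerate, so it does not measure the cost of confounding. They leave open infinite-variance bridge estimation, growing horizons, dependent trajectories and invalid proxies.

Other finite-sample analyses also rely on a second object besides the outcome bridge. Minimax estimators use a class containing a treatment bridge, or a critic class closed under a conditional expectation that depends on the logger [5, 6]. Lu et al. [7] obtain root-$n$ regret by pessimism, under such closedness and a square-integrable treatment bridge. Related pessimistic methods appear in [8, 9]. Bennett and Kallus [10] assume an identified model for the confounder, treatment and proxies. With observed states, Mehrabi and Wager [11] treat polynomial occupancy-ratio tails. Moment conditions on a treatment bridge are not implied by good overlap: Remark 6.2 gives a binary example, for any latent tail exponent, in which the bridge has no finite moment.

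We measure overlap on the latent state and let the measurement process determine its price. The contribution has four parts.

First, we define a modulus $\omega_\psi(\delta,\varepsilon)$ from the proxy model and the overlap function alone. Theorem 5.3 shows that the minimax regret over classes of stagewise log-size $v$ satisfies

$$
\mathfrak M_n\asymp\sum_{t=1}^T\gamma^{t-1}\omega_{\psi_t}\big(\sqrt{v/n},\varepsilon\big).\tag{1.1}
$$

This holds under Assumptions 2.1 and 2.2, for $2\log(6nT)\le v\le n/6$. The lower bound also needs a minorization of the outcome-side proxy, $\psi_t(x)\ge\min\{1,4x\}$, and discounted tail sums of the moduli at most one.

Second, the upper bound needs no model of the logger. The logging laws under which a given wrong bridge is both harmful and covered form a convex set. The minimax theorem therefore supplies one critic that exposes this bridge under all of them. The learner adapts to the overlap and allows dependent trajectories and general action spaces.

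Third, the second argument of the modulus gives the price of a bounded exclusion violation, up to constants.

Fourth, we compute the modulus in three families, for every overlap function (Theorem 6.1 and Table 1).

Characterizing risk by a modulus is due to Donoho and Liu [12], with duality proofs in [13, 14]. Tests between convex sets go back to Le Cam [15]. We also use the penalized moment criterion of [16] and pessimism over test-function constraints [7, 17, 18]. To our knowledge, the characterization (1.1) and the use of convexity to remove the logger from proximal learning are new. Our assumptions are not nested with those of [1]: we drop the treatment bridge, but we require Markov latent dynamics and a proxy model.

## 2. Problem formulation

### 2.1. Trajectories and policy value

An environment draws $(H_1,U_1)$ from an initial law. After $A_t$ is chosen, one kernel generates $(Z_t,W_t)$ from $(H_t,U_t,A_t)$. A second kernel generates $(Y_t,H_{t+1},U_{t+1})$ from $(H_t,U_t,A_t,Z_t,W_t)$. Each kernel is the conditional law given the entire past, and $|Y_t|\le1$.

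A policy draws $A_t\sim\pi_t(\cdot\mid H_t)$. For a finite class $\mathbf\Pi=\Pi_1\times\dots\times\Pi_T$, put

$$
V(\pi)=\mathbb E^\pi\sum_{t=1}^T\gamma^{t-1}Y_t,\qquad \mathrm{Reg}(\widehat\pi)=\max_{\pi\in\mathbf\Pi}V(\pi)-V(\widehat\pi).
$$

The data are $n$ trajectories with the latent states removed, each started afresh from the initial law. The logger may choose an action by any randomized rule based on everything generated so far, including $U_t$ and earlier trajectories. Let $\mathcal F_i$ be generated by the first $i$ complete trajectories.

### 2.2. Proxy models and outcome bridges

A *proxy model* is a space $\mathsf S$ of *types* with Markov kernels $K_Z$ and $K_W$ from $\mathsf S$ to the proxy spaces $\mathsf Z$ and $\mathsf W$. The learner knows the proxy model.

**Assumption 2.1** (Proxy emission). There are unknown maps $\sigma_t$ such that, with $S_t=\sigma_t(H_t,U_t,A_t)$, the proxies are drawn independently from $K_Z(S_t,\cdot)$ and $K_W(S_t,\cdot)$. The law $K_W(\sigma_t(h,u,a),\cdot)$ does not depend on $a$. A known $\sigma$-finite measure $\mu_t$ dominates the law of $(X_{it},Z_{it})$ given $\mathcal F_{i-1}$.

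Knowing the proxy model need not mean knowing a measurement channel. If $\mathsf S$ is the set of all laws on $\mathsf W$ and $K_Z(s,\cdot)=K_W(s,\cdot)=s$, the model says only that the proxies are repeated measurements. The latent space and the channel are then arbitrary.

Let $\mathcal H_t$ be a class of functions $h_t(x,w)$ with values in $[-1,1]$, and let $\mathcal H_{T+1}=\{0\}$. Write

$$
\bar h_t^\pi=\int h_t\big((H_t,a),W_t\big)\,\pi_t(\mathrm da\mid H_t).
$$

**Assumption 2.2** (Approximate bridges). For a known $\varepsilon\in[0,1]$ and every $t$, $\pi\in\mathbf\Pi$ and $h_{t+1}\in\mathcal H_{t+1}$, some $h_t\in\mathcal H_t$ satisfies

$$
\big|\mathbb E\{Y_t+\gamma\bar h_{t+1}^\pi-h_t(X_t,W_t)\mid H_t,U_t,A_t,Z_t\}\big|\le\varepsilon\tag{2.1}
$$

everywhere. Moreover $|\Pi_t|\le e^v$, and $\mathcal H_t$ contains a supremum-norm $1/n$-net $\mathcal N_t$ with $|\mathcal N_t|\le e^v$.

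The conditional mean in (2.1) is determined by the environment. It does not involve the logger, because the law of $W_{t+1}$ is free of $A_{t+1}$. For $\varepsilon=0$, (2.1) combines the outcome-bridge equation with mean exclusion of $Z_t$. A positive $\varepsilon$ allows a misspecified class or a direct effect of $Z_t$.

### 2.3. Latent overlap

Let $d_t^\pi$ be the law of $(X_t,S_t)$ under $\pi$, and let

$$
b_t=\frac1n\sum_{i=1}^n\mathbb P\{(X_{it},S_{it})\in\cdot\mid\mathcal F_{i-1}\}.
$$

An *overlap function* is a concave nondecreasing $\psi:[0,\infty)\to[0,1]$ with $\psi(1)=1$. We write

$$
d\preceq_\psi b\quad\text{if}\quad d(B)\le\psi(b(B))\ \text{ for every event }B.
$$

A density ratio bounded by $C$ corresponds to $\psi(x)=\min\{1,Cx\}$, and $\psi(0)>0$ permits a failure of positivity. If the ratio has $b$-tail at most $Cu^{-(1+\alpha)}$, then $d(B)\le\int_0^\infty\min\{b(B),Cu^{-1-\alpha}\}\,\mathrm du$. This gives the overlap function

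$$
\psi_\alpha(x)=\min\{1,Lx^\rho\},\qquad \rho=\frac{\alpha}{1+\alpha},\tag{2.2}
$$

for some constant $L\ge4$.

**Lemma 2.1** (Data processing). *If $d\preceq_\psi b$ and $P$ is a Markov kernel, then $dP\preceq_\psi bP$.*

*Proof.* We have $dP(B)=\int_0^1d\{P(\cdot,B)>u\}\,\mathrm du\le\int_0^1\psi(b\{P(\cdot,B)>u\})\,\mathrm du$. By Jensen's inequality this is at most $\psi(bP(B))$. □

In particular, overlap for $(X_t,U_t)$ implies overlap for $(X_t,S_t)$.

## 3. The latent-overlap modulus

### 3.1. Definition and elementary properties

A *configuration* consists of a context space $\mathsf X$, a probability measure $b$ on $\mathsf X\times\mathsf S$, a measure $d\preceq_\psi b$ and a function $f:\mathsf X\times\mathsf W\to[-1,1]$. Under $\mathbb E_b$, let $(X,S)\sim b$ and $Z\sim K_Z(S,\cdot)$. Put

$$
\Delta(x,s)=K_Wf(x,s)=\int f(x,w)K_W(s,\mathrm dw),\qquad m=\mathbb E_b\{\Delta(X,S)\mid X,Z\}.
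$$

The *latent-overlap modulus* is the following supremum over all configurations:

$$
\omega_\psi(\delta,\varepsilon)=\sup\big\{d(\Delta):\ \mathbb E_b(|m|-\varepsilon)_+^2\le\delta^2\big\}.\tag{3.1}
$$

Here $f$ represents an error in the bridge, $d(\Delta)$ is the resulting error in value, and $m$ is the trace that the error leaves in the data.

**Lemma 3.1.** *The modulus is at most one and is nondecreasing in $\psi$, $\delta$ and $\varepsilon$. For $C\ge1$ and $u\ge0$,*

$$
\omega_\psi(C\delta,C\varepsilon)\le C\omega_\psi(\delta,\varepsilon),\qquad \omega_\psi(\delta,\varepsilon+u)\le\omega_\psi(\delta+u,\varepsilon),
$$

$$
\omega_\psi(\delta,\varepsilon)\ge\min\{1,\delta+\varepsilon\},\qquad \omega_\psi(\delta,\varepsilon)\ge\psi(\delta^2).
$$

*Proof.* The first sentence is immediate. The first inequality follows on replacing $f$ by $f/C$, and the second from the triangle inequality. For the third, take $d=b$ and $f$ constant. For the fourth we may assume $\delta\le1$. Use one type and two contexts, let $f$ indicate the first context, and give that context $b$-mass $\delta^2$. Let $d$ put mass $\psi(\delta^2)$ there and none elsewhere. □

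### 3.2. One critic for all loggers

For $g:\mathsf X\times\mathsf Z\to[-1,1]$, define

$$
\mathcal L(g,b)=\mathbb E_b\big\{2\Delta(X,S)g(X,Z)-2\varepsilon|g(X,Z)|-g(X,Z)^2\big\}.
$$

**Lemma 3.2** (Uniform critic). *Fix $\mathsf X,f,\psi,\delta,\varepsilon$ and a $\sigma$-finite measure $\mu$ on $\mathsf X\times\mathsf Z$. Let $\mathcal B$ be the set of probability measures $b$ whose $(X,Z)$-law is dominated by $\mu$ and for which some $d\preceq_\psi b$ has $d(\Delta)>\omega_\psi(\delta,\varepsilon)$. Then a single $g$ satisfies $\mathcal L(g,b)\ge\delta^2$ for all $b\in\mathcal B$.*

*Proof.* We may assume that $\mathcal B$ is nonempty and $\mu$ is a probability measure. Since $\psi$ is concave, the relation $d\preceq_\psi b$ is preserved by mixing pairs $(d,b)$. Hence $\mathcal B$ is convex.

For fixed $b$, pointwise maximization gives the optimizer $g=\operatorname{sign}(m)(|m|-\varepsilon)_+$. Thus $\max_g\mathcal L(g,b)=\mathbb E_b(|m|-\varepsilon)_+^2$. By (3.1), this exceeds $\delta^2$ on $\mathcal B$.

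The set $\{|g|\le1\}$ is convex and weakly compact in $L_2(\mu)$. On this set $\mathcal L(\cdot,b)$ is concave. It is norm continuous by domination and bounded convergence, hence weakly upper semicontinuous. Also $\mathcal L(g,\cdot)$ is affine.

Fan's minimax theorem [19] gives $\max\inf=\inf\max$ for a function that is concave and upper semicontinuous on a compact convex set in its first argument, and convex on a convex set in its second. Therefore $\max_g\inf_{\mathcal B}\mathcal L\ge\delta^2$. □

### 3.3. A finite family of overlap functions

Let $J=\lceil\log_2n\rceil$. Consider sequences $y_0=1,y_1,\dots,y_J$ with $y_{j+1}\in\{y_j,y_j/2\}$. For each, take the least concave majorant of the points $(0,0)$ and $(2^{-j},y_j)$, extended by one beyond $x=1$. These overlap functions form a set $\Psi_n$ with $|\Psi_n|\le2n$.

**Lemma 3.3** (Rounding). *If $d\preceq_\psi b$, there are $\psi'\in\Psi_n$ and a decomposition $d=d'+d''$ into nonnegative measures with*

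$$
\psi'\le\psi,\qquad d'/4\preceq_{\psi'}b,\qquad|d''|\le\psi(1/n).
$$

*Proof.* Let $y_j$ be the largest power of two not exceeding $\psi(2^{-j})$. Since $\psi(x/2)\ge\psi(x)/2$, this sequence defines some $\psi'\in\Psi_n$ with $\psi'\le\psi$. The same inequality gives $\psi\le4\psi'$ on $[x_0,\infty)$, where $x_0=2^{-J}$.

Put $\Lambda=4\psi'(x_0)/x_0$. By concavity, $\Lambda x\le4\psi'(x)$ for $x\le x_0$, and the reverse holds for $x\ge x_0$. Let $B_0$ be the set where the density of $d$ exceeds $\Lambda$ times that of $b$, both taken with respect to $b+d$. If $b(B_0)\ge x_0$, then

$$
\Lambda b(B_0)<d(B_0)\le4\psi'(b(B_0))\le\Lambda b(B_0),
$$

a contradiction. So $d''=d|_{B_0}$ has mass at most $\psi(x_0)\le\psi(1/n)$. The remainder satisfies $d'(B)\le\min\{\Lambda b(B),\psi(b(B))\}\le4\psi'(b(B))$. □

## 4. The PLUC procedure

We call the method *proximal learning with uniform critics* (PLUC). For a failure probability $\eta\in(0,1)$, set

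$$
\ell=5v+\log(6nT/\eta),\qquad \delta_*^2=145\ell/n,\qquad \varepsilon_*=\varepsilon+1/n.
$$

A *chain* is an element $h\in\mathcal N_1\times\dots\times\mathcal N_T$. For a chain, a policy and a critic $g=g(X_t,Z_t)$, define

$$
R_t=\tfrac12\{Y_t+\gamma\bar h_{t+1}^\pi-h_t(X_t,W_t)\},\qquad \xi_t=2R_tg-\varepsilon_*|g|-\tfrac12g^2.
$$

**Algorithm 1** (PLUC).

1. For each $t$, each $f=(h'-h)/2$ with $h,h'\in\mathcal N_t$, and each $\psi'\in\Psi_n$, take the critic of Lemma 3.2 for $(f,\psi',\delta_*,\varepsilon_*,\mu_t)$. Call this collection $\mathcal C_t$.
2. Accept a chain for $\pi$ if $P_n\xi_t\le72\ell/n$ for every $t$ and every $g\in\mathcal C_t$.
3. Let $\underline V(\pi)$ be the minimum of $P_n\bar h_1^\pi$ over accepted chains, or $-\infty$ if there are none.
4. Return a maximizer $\widehat\pi$ of $\underline V$.

The critics are fixed before the data are seen, and $|\mathcal C_t|\le2ne^{2v}$. No weights are multiplied across stages, so there is no cap to calibrate.

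## 5. Minimax regret theory

### 5.1. Model class and rate

Fix a proxy model, $\varepsilon$, $v$ and overlap functions $\psi_1,\dots,\psi_T$. A *specification* consists of the observed state and action spaces, the measures $\mu_t$, and classes $\mathbf\Pi,\mathcal H_t$ of the size allowed in Assumption 2.2.

For a specification, let $\mathcal P$ contain all environments and loggers that satisfy Assumptions 2.1 and 2.2 and for which some optimal $\pi^\star\in\mathbf\Pi$ has $d_t^{\pi^\star}\preceq_{\psi_t}b_t$ almost surely at every stage. Define

$$
\mathfrak M_n=\sup_{\text{specifications}}\ \inf_{\widehat\pi}\ \sup_{\mathcal P}\ \mathbb E\,\mathrm{Reg}(\widehat\pi),
$$

where $\widehat\pi$ takes values in $\mathbf\Pi$. Put

$$
\omega_t=\omega_{\psi_t}\big(\sqrt{v/n},\varepsilon\big),\qquad D=\max\Big\{1,\ \max_t\sum_{s\ge t}\gamma^{s-t}\omega_s\Big\}\le T.
$$

The next condition is used only for the lower bound.

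**Assumption 5.1.** There are $c_0\in(0,1]$ and a probability measure $\nu$ with $K_W(s,\cdot)\ge c_0\nu$ for all $s$. Also $\psi_t(x)\ge\min\{1,4x\}$ for all $t$.

### 5.2. One-stage construction

A *block* consists of spaces $\mathsf X,\mathsf U$, a type map $\mathsf U\to\mathsf S$, a probability measure $b$ on $\mathsf X\times\mathsf U$, a measure $d\preceq_\psi b$, and functions $f(x,w)\in[-1,1]$ and $F(x,u,z)$ satisfying

$$
|F-K_Wf|\le\varepsilon,\qquad \mathbb E_b\big[\{\mathbb E_b(F\mid X,Z)\}^2\big]\le\delta^2.\tag{5.1}
$$

Its *population law* is $\lambda=d/8+(1-|d|/8)b$, and its *gap* is $\mathbb E_\lambda F$.

**Lemma 5.1.** *If $0<\delta\le1$, $\varepsilon\le1$ and $\psi(x)\ge\min\{1,4x\}$, some block has gap at least $\omega/48$, where $\omega=\omega_\psi(\delta,\varepsilon)$.*

*Proof.* We exhibit three blocks whose gaps sum to at least $\omega/16$.

For the first, take a configuration feasible in (3.1) with $d(\Delta)\ge\omega/2$, and let $\mathsf U=\mathsf S$. Let $m_0(x,z)$ be $m$ clipped to $[-\varepsilon,\varepsilon]$, and put $F=\Delta-m_0$. Then (5.1) holds and $|\mathbb E_bF|\le\delta$. The gap is at least $\omega/16-\varepsilon/8-\delta$.

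For the second, take $d=b$ and $f=F=\delta$. The gap is $\delta$.

For the third, use one context and two latent states of the same type. Take $b=(3/4,1/4)$, $d=(0,1)$, $f=0$ and $F=(-\varepsilon/3,\varepsilon)$. Then $\mathbb E_b(F\mid Z)=0$, and the gap is $\varepsilon/8$. □

### 5.3. Longitudinal lower bound

**Theorem 5.1** (Lower bound). *Under Assumption 5.1, if $2\log(6nT)\le v\le n$, then*

$$
\mathfrak M_n\ge\frac{c_0}{768D}\sum_{t=1}^T\gamma^{t-1}\omega_t.
$$

*The bound holds with binary actions, independent trajectories, a known logger and overlap for every policy.*

*Proof.* For each $t$, take a block from Lemma 5.1 with $\delta=\sqrt{v/n}$ and gap $G_t\ge\omega_t/48$. Put

$$
M=\lfloor v/2\rfloor\ge v/4,\qquad a_t=\frac{c_0\omega_t}{192D},\qquad\tau_t=\frac{a_t}{c_0G_t}\le\frac1{4D}.
$$

*Environments.* They are indexed by signs $\theta_{tj}$, $t\le T$, $j\le M$. Independently of the past, draw a uniform cell $j$ and $(x,U_t)$ from the population law $\lambda$ of block $t$. Set $H_t=(j,x)$. The logger takes action 1 with probability $\frac12\,\mathrm db/\mathrm d\lambda$, and action 0 otherwise. This probability is at most $4/7$, because $\lambda\ge7b/8$.

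Generate $W_t$ with an independent coin $\iota_t\sim\mathrm{Bernoulli}(c_0)$. If $\iota_t=1$, draw $W_t\sim\nu$. Otherwise draw it from $\{K_W(S_t,\cdot)-c_0\nu\}/(1-c_0)$. Let $Y_t\in\{-1,1\}$ have conditional mean

$$
\tau_t\theta_{tj}\,\iota_tA_t\,F_t(x,U_t,Z_t).
$$

This lies in $[-1/2,1/2]$, since $|F_t|\le2$. Assumption 2.1 holds with $\mu_t$ equal to the law of $(X_t,Z_t)$, which is free of $\theta$.

Let $\Pi_t$ contain the $2^M$ deterministic rules that depend only on the cell. Then

$$
V(\pi)=\sum_t\gamma^{t-1}\frac{a_t}M\sum_j\theta_{tj}\pi_t(j).\tag{5.2}
$$

*Bridges.* Let $C_t=(2D)^{-1}\sum_{s>t}\gamma^{s-t}\omega_s\le1/2$. Let $\mathcal H_t$ contain the functions

$$
c_0\tau_t\theta'_j\,a\,f_t(x,w)+c,\qquad\theta'\in\{-1,1\}^M,\quad|c|\le C_t,
$$

where $a$ is the action. They are bounded by one and have a $1/n$-net of size at most $2^M(n+1)\le e^v$.

Stages are independent, so the conditional mean of $\gamma\bar h_{t+1}^\pi$ in (2.1) is a constant. Since $\varepsilon\le\omega_{t+1}$, its absolute value is at most

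$$
\gamma(C_{t+1}+a_{t+1}+\tau_{t+1}\varepsilon)\le\gamma\Big(C_{t+1}+\frac{\omega_{t+1}}{2D}\Big)=C_t.
$$

Choosing this constant for $c$ and $\theta'=\theta_t$ gives (2.1), by (5.1).

*Overlap.* Multiply $b$, $d$ and $\lambda$ by the uniform law of the cell. This preserves $d\preceq_{\psi_t}b$ by Lemma 2.1. The logging law equals $b/2$ on $\{A_t=1\}$ and is at least $3\lambda/7$ on $\{A_t=0\}$.

Let an event have logging probability $y$ and sections $B_0,B_1$ at the two actions. Under any policy its probability is at most

$$
\lambda(B_0)+b(B_1)+\tfrac18d(B_1)\le\tfrac73y+\tfrac18\psi_t(2y)\le\tfrac73y+\tfrac14\psi_t(y).
$$

For $y\le1/4$ this is at most $\psi_t(y)$. For $y\ge1/4$ we have $\psi_t(y)=1$. Hence every environment lies in $\mathcal P$.

*Testing.* Reveal the coins to the learner. Flipping $\theta_{tj}$ changes only the conditional law of $Y_t$ on the event that the cell is $j$ and $A_t=\iota_t=1$. This event has probability $c_0/(2M)$. On it, $(x,U_t)\sim b$ and $W_t$ is independent noise. So the mean of $Y_t$ given all other observations is $\pm\tau_t\mathbb E_b(F_t\mid x,Z_t)$.

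The Kullback–Leibler divergence between signs with means $y$ and $-y$ is $y\log\frac{1+y}{1-y}\le3y^2$ for $|y|\le1/2$. By (5.1), the two data laws therefore have divergence at most

$$
n\cdot\frac{c_0}{2M}\cdot3\tau_t^2\,\frac vn\le\frac38.
$$

By Pinsker's inequality their total variation distance is below $1/2$. Under uniformly random signs, any learner thus chooses the wrong action in each cell with probability at least $1/4$. Summing the losses in (5.2), as in Assouad's method, gives expected regret at least $\frac14\sum_t\gamma^{t-1}a_t$. □

### 5.4. Adaptive upper bound

**Theorem 5.2** (Upper bound). *Let Assumptions 2.1 and 2.2 hold and let $\ell\le n$. With probability at least $1-\eta$, PLUC satisfies*

$$
V(\pi)-V(\widehat\pi)\le150\sum_{t=1}^T\gamma^{t-1}\omega_{\psi_t}\big(\sqrt{\ell/n},\varepsilon\big)
$$

*simultaneously for all $\pi\in\mathbf\Pi$ and all overlap functions with $d_t^\pi\preceq_{\psi_t}b_t$ for every $t$.*

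*Proof.* Write $\bar P\xi=n^{-1}\sum_i\mathbb E(\xi_i\mid\mathcal F_{i-1})$ and $\Gamma=\sum_t\gamma^{t-1}$.

*Step 1: concentration.* Since $|R_t|\le3/2$ and $\varepsilon_*\le2$, we have $|\xi_t|\le6|g|$. Because $e^y\le1+y+y^2$ for $|y|\le1$, the process

$$
\exp\sum_{i\le k}\Big[u\{\xi_{it}-\mathbb E(\xi_{it}\mid\mathcal F_{i-1})\}-u^2\,\mathbb E(\xi_{it}^2\mid\mathcal F_{i-1})\Big]
$$

is a supermartingale in $k$ for $u=\pm1/72$. By Markov's inequality, with probability at least $1-2e^{-\ell}$,

$$
|P_n\xi_t-\bar P\xi_t|\le\tfrac12\bar Pg^2+72\ell/n.\tag{5.3}
$$

The Azuma–Hoeffding inequality gives, with the same probability,

$$
|P_n\bar h_1^\pi-\mathbb E\bar h_1^\pi|\le\sqrt{2\ell/n}.\tag{5.4}
$$

The statistic $\xi_t$ depends only on $(\pi_{t+1},h_t,h_{t+1},g)$. So there are at most $2nTe^{5v}$ instances of (5.3) and $e^{2v}$ of (5.4). All of them hold with probability at least $1-\eta$, and we work on this event.

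*Step 2: accepted chains.* For each $\pi$ and $h_{t+1}$, fix $\mathcal T_t^\pi h_{t+1}\in\mathcal N_t$ satisfying (2.1) with $\varepsilon_*$ in place of $\varepsilon$. For a chain, put $f_t=(\mathcal T_t^\pi h_{t+1}-h_t)/2$ and $\Delta_t=K_Wf_t$. The proxies are conditionally independent, so

$$
\big|\mathbb E(R_t\mid\text{past},H_t,U_t,A_t,Z_t)-\Delta_t(X_t,S_t)\big|\le\varepsilon_*/2\tag{5.5}
$$

under the logger and under every policy.

The *reference chain* of $\pi$ is defined backward by $h_t=\mathcal T_t^\pi h_{t+1}$. It has $\Delta_t=0$, so (5.5) gives $\bar P\xi_t\le-\frac12\bar Pg^2$. By (5.3), it is accepted.

For any chain, (5.5) gives $\bar P\xi_t\ge\mathcal L(g,b_t)+\frac12\bar Pg^2$, where $\mathcal L$ is formed with $\Delta_t$ and $\varepsilon_*$. By (5.3), every accepted chain satisfies

$$
\mathcal L(g,b_t)\le144\ell/n<\delta_*^2\qquad\text{for all }g\in\mathcal C_t.\tag{5.6}
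$$

Suppose $d_t^\pi\preceq_{\psi_t}b_t$, and take $\psi',d',d''$ from Lemma 3.3. The critic for $(f_t,\psi')$ belongs to $\mathcal C_t$. Hence (5.6) and Lemma 3.2 force $d'(\Delta_t)/4\le\omega_{\psi'}(\delta_*,\varepsilon_*)$. That lemma holds for all $b$ at once, so it applies to the random measure $b_t$. Also $|d''|\le\psi_t(\delta_*^2)$. By Lemma 3.1,

$$
d_t^\pi(\Delta_t)\le5\,\omega_{\psi_t}(\delta_*,\varepsilon_*).\tag{5.7}
$$

*Step 3: pessimism.* The law of $W_t$ is free of the action, so $\mathbb E^\pi h_t(X_t,W_t)=\mathbb E^\pi\bar h_t^\pi$. Telescoping gives

$$
V(\pi)-\mathbb E\bar h_1^\pi=2\sum_t\gamma^{t-1}\mathbb E^\pi R_t.
$$

Apply this identity, with (5.4) and (5.5), to the reference chain of $\widehat\pi$:

$$
\underline V(\widehat\pi)\le V(\widehat\pi)+\sqrt{2\ell/n}+\varepsilon_*\Gamma.
$$

Apply it to the minimizing chain of $\pi$, using (5.7) as well:

$$
V(\pi)\le\underline V(\pi)+\sqrt{2\ell/n}+\varepsilon_*\Gamma+10\sum_t\gamma^{t-1}\omega_{\psi_t}(\delta_*,\varepsilon_*).
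$$

Now use $\underline V(\pi)\le\underline V(\widehat\pi)$. With $\omega'_t=\omega_{\psi_t}(\sqrt{\ell/n},\varepsilon)$, Lemma 3.1 gives $\sqrt{\ell/n}\le\omega'_t$, $\varepsilon_*\le2\omega'_t$ and $\omega_{\psi_t}(\delta_*,\varepsilon_*)\le14\omega'_t$. The claim follows because $2\sqrt2+4+140\le150$. □

**Theorem 5.3** (Minimax regret). *For the model class of Section 5.1, under Assumption 5.1 and $2\log(6nT)\le v\le n/6$,*

$$
\frac{c_0}{768D}\sum_{t=1}^T\gamma^{t-1}\omega_t\ \le\ \mathfrak M_n\ \le\ 400\sum_{t=1}^T\gamma^{t-1}\omega_t.
$$

*In particular, if every discounted tail sum of the $\omega_t$ is at most one, the ratio of the two bounds depends only on $c_0$.*

*Proof.* The lower bound is Theorem 5.1. For the upper bound take $\eta=1/n$, so that $\ell\le6v$. On the event of Theorem 5.2 the regret is at most $150\sqrt6\sum_t\gamma^{t-1}\omega_t$. Telescoping (2.1) shows that $|V(\pi)|\le1+\varepsilon\Gamma$. The complementary event therefore contributes at most $2(1+\varepsilon\Gamma)/n\le4\sum_t\gamma^{t-1}\omega_t$. □

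**Remark 5.1.** Some condition on $K_W$ is needed. If $W$ reveals a binary type and $Z$ is constant, the modulus does not vanish, although the type is observed. However, every proxy model satisfies the minorization once $W$ is replaced by a blank with probability $1/2$. This changes the modulus by a factor of at most two: each new $\Delta$ is an old one, and half of each old $\Delta$ is a new one.

## 6. Explicit rates

### 6.1. Reduction to two exponents

For a law $\beta$ on $\mathsf S$ and $f:\mathsf W\to[-1,1]$, put $\Delta=K_Wf$ and $I(\beta,f)=\mathbb E_\beta[\{\mathbb E_\beta(\Delta\mid Z)\}^2]$. A proxy model has *index* $(\kappa,p)$, with $\kappa,p\ge1$, if there are constants $0<c\le1\le C$ such that:

- **(U)** $I(\beta,f)\ge c\,\beta(|\Delta|^p)^\kappa$ for all $\beta$ and $f$.
- **(L)** For all $r,\tau\in(0,1]$, some pair $(\beta,f)$ has $\beta\{\Delta\ge c\tau\}\ge cr$ and $I(\beta,f)\le C(r\tau^p)^\kappa$.

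The index is *strong* if $\kappa=2$ and the pair in (L) also satisfies $|\mathbb E_\beta(\Delta\mid Z)|\le Cr\tau^p$. Define

$$
\Omega_{p,\psi}(y)=\sup\{d(\tau):\ d\preceq_\psi b,\ b(\tau^p)\le y\},
$$

where $b$ is a probability measure on any space and $\tau$ is a function into $[0,1]$.

**Proposition 6.1.** *For a proxy model of index $(\kappa,p)$ and $\delta>0$,*

$$
\omega_\psi(\delta,0)\asymp\Omega_{p,\psi}(\delta^{2/\kappa}).
$$

*If the index is strong, then $\omega_\psi(\delta,\varepsilon)\asymp\Omega_{p,\psi}(\delta+\varepsilon)$. The constants do not depend on $\psi$. For the overlap function (2.2) and $0<y\le1/2$,*

$$
\Omega_{p,\psi_\alpha}(y)\asymp
\begin{cases}
y^{\min\{\rho,1/p\}},&p\rho\ne1,\\
y^\rho\{\log(1/y)\}^{1-\rho},&p\rho=1.
\end{cases}\tag{6.1}
$$

*Proof.* Dividing $\tau$ by $C\ge1$ shows that $\Omega(Cy)\le C\,\Omega(y)$. For a feasible configuration with $\varepsilon=0$, apply (U) in each context and then Jensen's inequality. This gives $\delta^2\ge c\,b(|\Delta|^p)^\kappa$, which proves the first upper bound. The second follows from $\omega_\psi(\delta,\varepsilon)\le\omega_\psi(\delta+\varepsilon,0)$.

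Conversely, let $(b,d,\tau)$ be feasible for $\Omega(y)$. For $j\ge0$, let $x_j$ and $d_j$ be the $b$-mass and $d$-mass of $\{2^{-j-1}<\tau\le2^{-j}\}$. Then

$$
\sum_j2^{-jp}x_j\le y':=2^py,\qquad d(\tau)\le\sum_j2^{-j}d_j.\tag{6.2}
$$

Put $r_j=(1+2^{-jp}/y')^{-1}$. Build a configuration with logging law $b'$ as follows. Context $j$ has mass $x_j/(2r_j)$ and carries the pair $(\beta_j,f_j)$ of (L) for $(r_j,2^{-j})$. These masses sum to at most one, and the rest goes to a context with $f=0$. Since $r_j2^{-jp}\le y'$, we have $\mathbb E_{b'}m^2\le Cy'^\kappa$. In the strong case we also have $|m|\le Cy'$.

Let the kernel $P$ send $j$ to context $j$ with type law $\beta_j(\cdot\mid\Delta\ge c2^{-j})$. Then $b'\ge\frac c2\sum_jx_jP(j,\cdot)$. Put $d'=\frac c2\sum_jd_jP(j,\cdot)$. Lemma 2.1 and concavity give $d'\preceq_\psi b'$, and $d'(\Delta)\ge\frac{c^2}2d(\tau)$.

After rescaling by Lemma 3.1, we obtain $\omega_\psi(y^{\kappa/2},0)\gtrsim\Omega(y)$. In the strong case we also obtain $\omega_\psi(0,y)\gtrsim\Omega(y)$. Monotonicity gives both lower bounds.

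For (6.1), bound $d_j\le Lx_j^\rho$ in (6.2). The terms with $2^{-jp}\le y$ contribute $O(y^{1/p})$. By Hölder's inequality the others contribute at most

$$
Ly'^\rho\Big(\sum_{j:\,2^{-jp}>y}2^{-j(1-p\rho)/(1-\rho)}\Big)^{1-\rho},
$$

which has the stated order. For the reverse bound, let $b$ be uniform on $(0,1)$ and let $d$ have density $\rho u^{\rho-1}$. The choices $\tau=\mathbf 1\{u\le y\}$ and $\tau=y^{1/p}$ give $y^\rho$ and $y^{1/p}$. When $p\rho=1$, take $\tau=\min\{1,(y_0/u)^\rho\}$, where $y_0<1$ solves $y_0\{1+\log(1/y_0)\}=y$. Then $d(\tau)\ge\rho y_0^\rho\log(1/y_0)$ and $y_0\asymp y/\log(1/y)$. □

### 6.2. Three families of proxy models

**Theorem 6.1.**

*(a) Finite types. Let $\mathsf S$ have $N\ge2$ elements. Suppose the laws $K_W(s,\cdot)$ are linearly independent, and so are the densities $\varphi_s$ of $K_Z(s,\cdot)$. Put*

$$
\varphi_{-s}=\sum_{s'\ne s}\varphi_{s'},\qquad\chi_s(r)=\int\frac{(r\varphi_s)^2}{r\varphi_s+\varphi_{-s}}.
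$$

*If $\min_s\chi_s(r)\asymp r^\kappa$ on $(0,1]$ for some $\kappa\in[1,2]$, the model has index $(\kappa,2/\kappa)$. If the ratios $\varphi_s/\varphi_{s'}$ are bounded, it has strong index $(2,1)$.*

*(b) Repeated measurements. Let $\nu$ be a law on $\mathsf W=\mathsf Z$ that is not a point mass. Let $\mathsf S$ contain all laws $s\ge\nu/2$, with $K_Z(s,\cdot)=K_W(s,\cdot)=s$. The model has strong index $(2,2)$.*

*(c) Additive noise. Let $\mathsf S=\mathbb R/\mathbb Z$. Let $W$ and $Z$ equal the type plus unit-scale Gamma errors, modulo one, with integer shapes $k\ge1$ and $l\ge2$ respectively. The model has strong index $(2,\,1+\max\{1,l/k\})$.*

*Proof of (a).* Linear independence gives $c_1>0$ with

$$
\sqrt I\ge\Big\|\sum_s\beta_s\Delta_s\varphi_s\Big\|_1\ge c_1\sum_s|\beta_s\Delta_s|.
$$

Fix $s$. In $I=\int(\sum\beta\Delta\varphi)^2/\sum\beta\varphi$, enlarge the denominator to $Q=\beta_s\varphi_s+\varphi_{-s}$. For $s'\ne s$ we have $\int\varphi_{s'}^2/Q\le1$. The triangle inequality then gives

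$$
\sqrt I\ge|\Delta_s|\sqrt{\chi_s(\beta_s)}-\sum_{s'\ne s}|\beta_{s'}\Delta_{s'}|.
$$

Combining the two displays yields $I\gtrsim(\beta_s|\Delta_s|^{2/\kappa})^\kappa$ for every $s$. This proves (U).

For (L), let $s$ minimize $\chi_s(r)$. By linear independence of the $K_W(s,\cdot)$, some admissible $f$ has $\Delta=c\tau\mathbf 1_{\{s\}}$. Give $s$ mass $r/N$ and spread the rest evenly over the other types. Then $I\le c^2\tau^2\chi_s(r)$. With bounded ratios, $\chi_s(r)\asymp r^2$ and $|\mathbb E(\Delta\mid Z)|\le c\tau r\varphi_s/\varphi_{-s}\lesssim r\tau$.

*Proof of (b).* Since $\mathbb E\{f(Z)\mid S\}=\Delta(S)$, we have $\beta(\Delta^2)=\mathbb E\{\Delta(S)f(Z)\}\le\sqrt I$. This is (U).

For (L), choose $|f|\le1$ with $\nu(f)=0<\nu(f^2)$. Put mass $r/2$ on each of the types $(1\pm\tau f/2)\nu$ and the rest on $\nu$. The values of $\Delta$ are $\pm\tau\nu(f^2)/2$ and $0$. Direct calculation gives $\mathbb E(\Delta\mid Z)=r\tau^2\nu(f^2)f(Z)/4$.

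*Proof of (c).* On periodic functions, $K_W=(1-\partial)^{-k}$ and $K_Z=(1-\partial)^{-l}$. Since $\partial(1-\partial)^{-1}=(1-\partial)^{-1}-1$, the derivatives of $\Delta$ up to order $k$ are bounded by $2^k$. Both error densities lie in $[1/2,2]$, and that of $Z$ is Lipschitz.

For (U) it suffices to find a periodic $G$, with derivatives up to order $l$ bounded by a constant, such that $\Delta G\gtrsim|\Delta|^p$. Indeed, $g=(1-\partial)^lG$ is then bounded, and $\beta(\Delta G)=\mathbb E\{\Delta(S)g(Z)\}\lesssim\sqrt I$. If $l\le k$, take $G=\Delta$.

Let $l>k$. Both sides of (U) are continuous under uniform convergence of $\Delta$. Taking Fejér means and adding a small constant, we may therefore assume that $\Delta$ is a trigonometric polynomial with only simple zeros and the same derivative bounds. View it as a function on $\mathbb R$.

Let $r_1(s)\le r_2(s)\le\cdots$ be the distances from $s$ to its zeros, truncated at one. Set them all to one if there are no zeros. The remainder formula for interpolation at the nearest zeros gives $|\Delta|\le2^kr_1\cdots r_k$.

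We build $G$ by a continuous form of Whitney's decomposition [20]. The function $r_*=r_{l+1}$ is positive, periodic and 1-Lipschitz. For $u\in\mathbb R$, let $z_1,\dots,z_j$ be the zeros at distance less than $r_*(u)$ from $u$, so that $j\le l$. Put

$$
P_u(s)=\pm r_*(u)^{l-j}\prod_{i\le j}(s-z_i),
$$

with the sign that makes $P_u\Delta\ge0$ for $|s-u|<r_*(u)$. Let $\Phi\ge0$ be smooth, supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. Define

$$
G(s)=\int\Phi\Big(\frac{s-u}{r_*(u)}\Big)P_u(s)\,\frac{\mathrm du}{r_*(u)}.
$$

The $i$th derivative of $\Phi P_u$ in $s$ is $O(r_*(u)^{l-i})=O(1)$ for $i\le l$. The contributing $u$ satisfy $|s-u|\le r_*(s)$ and $r_*(u)\ge2r_*(s)/3$, so their total weight is at most 3. Thus $G$ is periodic and has the required derivative bounds.

Every contribution has the sign of $\Delta(s)$. For $|u-s|\le r_*(s)/5$ we have $\Phi=1$ and $|P_u(s)|\ge(4/5)^lr_1(s)\cdots r_l(s)$. These $u$ have total weight at least $1/3$. Since the $r_i$ are nondecreasing,

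$$
|G|\gtrsim r_1\cdots r_l\ge(r_1\cdots r_k)^{l/k}\gtrsim|\Delta|^{l/k}.
$$

This proves (U).

For (L) with $l\ge k$, let $j=\lceil\tau^{-1/k}\rceil$ and $\Delta(s)=c_1\tau\cos(2\pi js)$. For a small constant $c_1$, the function $f=(1-\partial)^k\Delta$ is bounded by one. Let $\beta$ spread mass $r$ uniformly and put the rest at a zero of $\Delta$. Then $\beta\{\Delta\ge c_1\tau/2\}=r/3$, and

$$
|\mathbb E(\Delta\mid Z)|\le2rc_1\tau(2\pi j)^{-l}\lesssim r\tau^{1+l/k}.
$$

For $l<k$, take $\Delta(s)=c_1\sin(2\pi s)$. Put mass $r/2$ at each of $\pm\tau/4$ and the rest at zero. Then $\Delta(\tau/4)\ge c_1\tau$, and the Lipschitz error density gives $|\mathbb E(\Delta\mid Z)|\lesssim r\tau^2$. □

The function $\chi_s$ is the quantity that governs detection of a sparse mixture component [21]. Every $\kappa\in(1,2)$ occurs. For $a>2$, take $\varphi_1(z)$ proportional to $e^{-z}$ for $z>0$ and to $e^{az}$ for $z<0$, and let $\varphi_2(z)=\varphi_1(-z)$. Then

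$$
\chi_s(r)\asymp r^2+\int_0^\infty\min\{re^{-z},r^2e^{(a-2)z}\}\,\mathrm dz\asymp r^{a/(a-1)}.
$$

### 6.3. Polynomial latent overlap

Theorem 5.3, Proposition 6.1 and Theorem 6.1 give Table 1. The minorization holds automatically in (b) and (c), and we assume it in (a).

**Table 1.** Order of $\mathfrak M_n$ for fixed $T$, $\psi_t=\psi_\alpha$, $v\ge2\log(6nT)$ and small $y=\sqrt{v/n}+\varepsilon$. Here $\rho=\alpha/(1+\alpha)$. When $p\rho=1$, the logarithmic factor of (6.1) also appears.

| Proxy model | $(\kappa,p)$ | Minimax regret |
|---|---|---|
| Finite types revealed by $Z$, $\varepsilon=0$ | $(1,2)$ | $(v/n)^{\min\{\rho,1/2\}}$ |
| Finite types with exponent $\kappa$, $\varepsilon=0$ | $(\kappa,2/\kappa)$ | $(v/n)^{\min\{\rho/\kappa,1/2\}}$ |
| Finite types, bounded likelihood ratios | $(2,1)$ | $y^{\rho}$ |
| Repeated measurements | $(2,2)$ | $y^{\min\{\rho,1/2\}}$ |
| Gamma noise of shapes $k,l$ | $(2,1+\max\{1,l/k\})$ | $y^{\min\{\rho,\,1/2,\,k/(k+l)\}}$ |

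The first row recovers the exponent of [1]. In the third row the overlap exponent is halved, and no finite $\alpha$ gives root-$n$ regret. In the last row, weaker overlap does not change the exponent until $\alpha$ falls below $\min\{1,k/l\}$. Beyond that point the exponent no longer depends on $k$ and $l$.

**Remark 6.1** (Explicit critics for unknown channels). Suppose $\delta_*\le1$. If $\mathcal C_t$ contains $\delta_*g_0$ with $|g_0|\le1$, then (5.6) gives $\mathbb E_{b_t}(\Delta_tg_0)\le\delta_*+\varepsilon_*$ for accepted chains.

For repeated measurements, take $g_0=f(X,Z)$: evaluate the difference of two bridges at the other proxy. This bounds $b_t(\Delta_t^2)$ by $\delta_*+\varepsilon_*$.

For finite types and finite proxy alphabets, take

$$
g_0=\pm\mathbf 1\{Z=z\}\operatorname{sign}\sum_w\vartheta_wf(X,w),
$$

with $\vartheta$ in an $\ell_1$-net of the probability simplex of mesh $1/n$. Combining these inequalities through a left inverse of $K_Z$ gives $b_t(|\Delta_t|)\le C(\delta_*+\varepsilon_*)+2/n$. The union bound adds $O(|\mathsf W|\log n+\log|\mathsf Z|)$ to $\ell$.

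In both cases the definition of $\Omega$ replaces (5.7). So the third row, for finite alphabets, and the fourth row are attained without knowing the channels.

**Remark 6.2** (Treatment bridges may have no moments). Let $T=1$ and $\mathbb P(H=j)\propto j^{-2}$ for $j\ge1$. Let $U$ be binary with $\mathbb P(U=1\mid j)=2^{-j\alpha-1}$. The logger treats with probability $2^{-j}$ if $U=1$ and $1/2$ otherwise. Each proxy equals $U$, flipped with probability $1/4$.

Every policy has a latent ratio with tail $O(u^{-1-\alpha})$, so the upper bound in the third row applies. Any treatment bridge, however, satisfies $\mathbb E\{q(Z,1,j)\mid U=1,H=j,A=1\}=2^j$. Hence $q\ge2^j$ on a set of treated records of probability at least a constant times $j^{-2}$. It has no finite moment of positive order, however large $\alpha$ is. The tail condition of [1] and the second-moment condition of [7] both fail.

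## 7. Discussion

A treatment bridge reproduces the latent inverse propensity exactly, and so corrects every possible error in the outcome bridge. Policy learning needs less. It is enough to expose those candidate bridges that would mislead the decision, and each can have its own bounded critic. Convexity lets that critic be chosen without reference to the logger. This is also why adaptive logging does not change the minimax rate.

The result has definite limits. The lower bound is a worst case over classes of a given size and over latent laws, so particular instances can be easier. The learner must know $\varepsilon$ and, outside the cases of Remark 6.1, the proxy model. For $T>1$ we assume closure under backups. Some condition beyond realizability and coverage is unavoidable even with observed states [22]. Finally, Algorithm 1 enumerates policies and chains, and Lemma 3.2 is an existence result.

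## 8. Conclusions and future work

Under Assumptions 2.1, 2.2 and 5.1, one modulus converts sampling error and exclusion error into the minimax regret of proximal policy learning. The match holds up to a factor depending only on $c_0$ and $D$. One learner attains it for all overlap functions, with no treatment bridge and no model of the logger.

Three questions remain. The first is to find the right modulus when the outcome-side proxy can nearly reveal the latent state. The second is to evaluate the modulus for multivariate additive noise, where the construction in Theorem 6.1(c) does not apply. The third is to identify bridge classes for which the critics and the pessimistic policy can be computed efficiently.
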